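# Improving the Error Constant of $\ell_1$ Minimization under the Null Space Property, with a Matching Conditional Lower Bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

For a matrix with null space constant $\rho<1$, the $\ell_1$ error of $\ell_1$ minimization is at most $2(1+\rho)/(1-\rho)$ times the best $s$-term error. Inoue [8] states such a bound without the factor 2. We ask how far the constant can be lowered when the decoder is free. We show that an explicit shrinkage of the $\ell_1$ minimizer, which uses the value of $\rho$, achieves $(1+3\rho)/(1-\rho)$. For each rational $\rho\in(0,1)$, no polynomial-time algorithm achieves a smaller constant on all such matrices, unless NP has randomized quasi-polynomial-time algorithms. Without a time limit, $(1+2\rho)/(1-\rho)$ is achievable, and this is optimal to first order as $\rho\to0$.

**Key Words and Phrases:** Compressed sensing, Null space property, Restricted isometry property, Instance optimality, Hardness of approximation.

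## 1 Introduction

Let $A$ be a real $m\times n$ matrix and let $1\le s\le n/2$. An unknown $x\in\mathbb R^n$ is to be estimated from
$$y=Ax+z,\qquad \|z\|_2\le\varepsilon .$$
The standard estimate is a solution $x^\star$ of
$$\min_{\tilde x\in\mathbb R^n}\|\tilde x\|_1\quad\text{subject to}\quad\|y-A\tilde x\|_2\le\varepsilon. \tag{1}$$
The case $\varepsilon=0$ is called noiseless. Let $x_s$ retain $s$ entries of $x$ of largest modulus, and put
$$\|x\|_{(s)}=\|x_s\|_1,\qquad \sigma(x)=\|x-x_s\|_1 .$$
A *decoder* is any map $\Delta:\mathbb R^m\to\mathbb R^n$. It *has constant* $C$ if $\|x-\Delta(Ax)\|_1\le C\sigma(x)$ for all $x$.

**Definition 1.1.** Let $0<\rho<1$ and $\tau\ge0$. The matrix $A$ has the null space property $\mathrm{NSP}(s,\rho)$ if $\|h\|_{(s)}\le\rho\,\sigma(h)$ for all $h\in\ker A$. It has $\mathrm{NSP}(s,\rho,\tau)$ if
$$\|h\|_{(s)}\le\rho\,\sigma(h)+\tau\|Ah\|_2\qquad\text{for all }h\in\mathbb R^n .$$
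The isometry constant $\delta_k$ is the maximum of $\big|\|Ah\|_2^2-1\big|$ over $k$-sparse unit vectors $h$.

Small isometry constants imply these properties (see Section 3). The following two results are classical.

**Theorem 1.1** (Candès [3]; see [6, Theorems 4.12 and 4.19]). Under $\mathrm{NSP}(s,\rho,\tau)$,
$$\|x-x^\star\|_1\le\frac{2(1+\rho)}{1-\rho}\,\sigma(x)+\frac{4\tau}{1-\rho}\,\varepsilon .$$
If $\varepsilon=0$, then $\mathrm{NSP}(s,\rho)$ suffices.

**Theorem 1.2** (Cohen, Dahmen and DeVore [4]). Let $K$ be the least number such that $\|h\|_1\le K\|h-h_{2s}\|_1$ on $\ker A$. Then the best constant of a decoder lies between $K$ and $2K$.

Under $\mathrm{NSP}(s,\rho)$ we have $K\le(1+\rho)/(1-\rho)$, so both theorems give the same upper bound. Constants near 1 are known for expander matrices [7], and the number of measurements they require is studied in [9]. For general matrices, the standard truncation estimate $\|x-x^\star_s\|_1\le\sigma(x)+3\|x-x^\star\|_{(s)}$ gives the constant $(1+5\rho)/(1-\rho)$.

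Inoue [8] runs the argument of Candès with blocks of a second size $s'$. For $s'=s$, inequality (12) of [8] asserts that $x^\star$ has constant $(1+\rho)/(1-\rho)$, where $\rho=\sqrt2\delta_{2s}/(1-\delta_{2s})$. A factor 2 is lost in the last chain of inequalities of that proof. However, the stated constant corresponds exactly to the lower end of Theorem 1.2. It is therefore natural to ask whether another decoder attains it, and how close an efficient decoder can come. The next four theorems answer these questions.

Let $T$ be the location of $2s$ entries of $x^\star$ of largest modulus. Put
$$\lambda=\frac{2\big(\rho\,\sigma(x^\star)+\tau\varepsilon\big)}{(1+\rho)s},\qquad 
\hat x_i=\begin{cases}\operatorname{sgn}(x_i^\star)\,(|x_i^\star|-\lambda)_+ ,& i\in T,\\ 0,& i\notin T.\end{cases} \tag{2}$$

**Theorem 1.3.** For any solution $x^\star$ of (1), the vector (2) satisfies the following.

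*Noiseless recovery.* Under $\mathrm{NSP}(s,\rho)$,
$$\|x-\hat x\|_1\le\frac{1+3\rho}{1-\rho}\,\sigma(x).$$

*Noisy recovery.* Under $\mathrm{NSP}(s,\rho,\tau)$,
$$\|x-\hat x\|_1\le\frac{1+3\rho}{1-\rho}\,\sigma(x)+\frac{4\tau}{1-\rho}\,\varepsilon .$$

Thus the constant of Theorem 1.1 drops by exactly 1, and the noise term is unchanged. Under a standard assumption, efficient decoders can go no further. Quasi-polynomial time means time $2^{(\log\ell)^{O(1)}}$ on inputs of length $\ell$.

**Theorem 1.4.** Fix a rational $\rho\in(0,1)$ and $0<C<(1+3\rho)/(1-\rho)$. Suppose that a randomized quasi-polynomial-time algorithm has the following property. Whenever $A$ and $x$ are rational and $A$ has $\mathrm{NSP}(s,\rho)$, its output $\hat x$ on input $(A,Ax,s)$ satisfies $\|x-\hat x\|_1\le C\sigma(x)$ with probability at least $2/3$. Then every problem in NP has a randomized quasi-polynomial-time algorithm with one-sided error.

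The hardness results of [11, 13] concern computing or certifying the constants of a matrix. In Theorem 1.4 the null space property is promised. The obstruction is computational, because a slow decoder does better.

**Theorem 1.5.** Under $\mathrm{NSP}(s,\rho,\tau)$, for each $\varepsilon\geq0$ there is a decoder $\Delta$ such that, whenever $\|y-Ax\|_2\le\varepsilon$,
$$\|x-\Delta(y)\|_1\le\frac{1+2\rho}{1-\rho}\,\sigma(x)+\frac{3\tau}{1-\rho}\,\varepsilon .$$
If $\varepsilon=0$, then $\mathrm{NSP}(s,\rho)$ suffices.

**Theorem 1.6.** For every $s$ and all small $\rho>0$, there is a matrix with $\mathrm{NSP}(s,\rho)$ and $\delta_{2s}\le\rho+O(\rho^{3/2})$ for which every decoder has constant at least $1+3\rho-O(\rho^{3/2})$. The implied constants are absolute.

For these matrices, the constant stated in [8] with $s'=s$ is at most $1+2\sqrt2\rho+O(\rho^{3/2})$. Since $2\sqrt2<3$, no decoder attains it when $\rho$ is small.

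Section 2 contains the proofs. In Section 3 we compare the constants and return to the hypothesis of [8].

## 2 Proofs

We put
$$\gamma=\frac{\rho}{1+\rho},\qquad\kappa=\frac{\rho}{1-\rho}=\frac{\gamma}{1-2\gamma}=\gamma(1+2\kappa).$$
Then $\mathrm{NSP}(s,\rho)$ says that $\|h\|_{(s)}\le\gamma\|h\|_1$ on $\ker A$. The constants of Theorems 1.3 and 1.5 are $1+4\kappa$ and $1+3\kappa$.

### Proof of Theorem 1.3

Soft thresholding against a deterministic error goes back to Donoho [5]. Here the size of the error is unknown, and the threshold is read off from $x^\star$.

After changing signs of coordinates, we may assume that $a:=x^\star\ge0$. Let $S$ be the location of $x_s$, with $|S|=s$. Put
$$h=x-a,\quad D=\|h\|_{(s)},\quad \nu=\tau\varepsilon/\rho,\quad\bar\sigma=\sigma(x)+\nu,\quad d=s\lambda=2\gamma(\sigma(a)+\nu).$$
We must show that $\mathcal E:=\|x-\hat x\|_1-\sigma(x)\le4\kappa\bar\sigma$.

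Since $\|Ah\|_2\le2\varepsilon$, the null space property gives
$$D\le\rho(\sigma(h)+2\nu). \tag{3}$$
From $\|a\|_1\le\|x\|_1$ we get $\sigma(a)\le\|a_{S^c}\|_1\le\sigma(x)+D$. Hence $\sigma(h)\le\|h_{S^c}\|_1\le2\sigma(x)+D$, and (3) yields
$$D\le2\kappa\bar\sigma,\qquad d\le2\gamma(\bar\sigma+D)\le2\kappa\bar\sigma. \tag{4}$$

Let $t_0$ be the $s$-th largest of the numbers $|h_i|$. Put
$$t=\max(t_0,\lambda),\qquad b_i=\min(a_i,t),\qquad Q=\{i:|h_i|>t\},$$
so that $|Q|<s$. We first show that
$$\mathcal E\le D+\|b_S\|_1+\sum_{i\in T\setminus S}(b_i-\lambda)_+ . \tag{5}$$

We have
$$\mathcal E=\sum_{i\in S}|x_i-\hat x_i|+\sum_{i\in T\setminus S}\big(|x_i-\hat x_i|-|x_i|\big).$$
The term with $i\in S\cap T$ is at most $|h_i|+b_i$. The term with $i\in S\setminus T$ is at most $|h_i|+b_i+(a_i-t)_+$.

For $i\in T\setminus S$, put $f_i=(\min(a_i,|h_i|)-\lambda)_+$. Then
$$|x_i-\hat x_i|-|x_i|=2\big(\hat x_i-(x_i)_+\big)_+-\hat x_i\le2f_i-\hat x_i .$$
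Moreover,
$$f_i\le\hat x_i=(b_i-\lambda)_++(a_i-t)_+,\qquad f_i\le(b_i-\lambda)_++(|h_i|-t)_+ .$$
It follows that
$$2f_i-\hat x_i\le\begin{cases}(b_i-\lambda)_++(|h_i|-t)_+,&i\in Q,\\ (b_i-\lambda)_+-(a_i-t)_+,&i\notin Q.\end{cases}$$
The set $T\setminus(S\cup Q)$ has at least $|S\setminus T|$ elements, and the entries of $a$ on $T$ dominate those outside $T$. So the terms $\pm(a_i-t)_+$ have a nonpositive sum. Finally,
$$\|h_S\|_1+\sum_{i\notin S}(|h_i|-t)_+\le st_0+\sum_i(|h_i|-t_0)_+=D .$$
This proves (5).

If $t=\lambda$, then (5) gives $\mathcal E\le D+d$, and (4) finishes the proof. Suppose now that $t=t_0>\lambda$. Put
$$\theta=st\in(d,D],\qquad G=\theta-\|b_S\|_1\ge0,\qquad L=\|b_{S^c}\|_1+\nu,\qquad J=\min(2,L/\theta).$$
Since $(b_i-\lambda)_+\le(1-\lambda/t)b_i$ and $\|b_{T\setminus S}\|_1\le J\theta$, inequality (5) gives
$$\mathcal E\le D+\theta-G+J(\theta-d). \tag{6}$$
We also have $\sigma(a)\ge\sigma(b)\ge\|b\|_1-\theta$ and
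$$\sigma(h)=\sum_i\min(|h_i|,t)-\theta\le\sum_{i\notin S}\min(|h_i|,t)\le\sigma(x)+\|b_{S^c}\|_1 .$$
By the definition of $d$ and by (3), these imply
$$d\ge2\gamma(L-G),\qquad D\le\rho(\bar\sigma+L). \tag{7}$$

If $2\gamma L\ge\theta$, then
$$J(\theta-d)\le L-\frac{Ld}{\theta}\le L-\frac d{2\gamma}\le G .$$
Hence $\mathcal E\le2D\le4\kappa\bar\sigma$.

If $2\gamma L<\theta$, then $2\gamma J<1$, and (7) gives
$$J(\theta-d)\le J(\theta-2\gamma L)+2\gamma JG\le2(\theta-2\gamma L)+G .$$
Using (6), (7), the identity $1-\gamma/\rho=\gamma$, and (4), we obtain
$$\mathcal E\le4D-4\gamma L\le4D-4\gamma\Big(\frac D\rho-\bar\sigma\Big)=4\gamma(D+\bar\sigma)\le4\kappa\bar\sigma .\qquad\square$$

### Proof of Theorem 1.4

We hide a satisfying assignment in a null vector at which the null space property is almost tight. The difficulty is to control all the other null vectors. The next lemma does this. Its construction uses multilinear extensions, as in Babai, Fortnow and Lund [1], and signed versions of the local marginals of Sherali and Adams [10].

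**Lemma 2.1.** Fix a rational $\eta\in(0,1)$. From a 3-CNF formula $\Phi$ one can compute, in quasi-polynomial time, an integer $s$, a rational subspace $W\subset\mathbb R^I$ and a rational linear map $B:\mathbb R^I\to\mathbb R^s$ with the following properties.

(a) $\|Bw\|_1\le s\|w\|_1$ for all $w\in\mathbb R^I$.

(b) If $\Phi$ is unsatisfiable, then $\|Bw\|_1\le\eta s\|w\|_1$ for all $w\in W$.

(c) If $\Phi$ has exactly one satisfying assignment, then there is a rational $w^0\in W$ with $w^0\ge0$, $\|w^0\|_1=1$ and $u^0:=Bw^0\in\{\pm1\}^s$ such that
$$\|Bw-\alpha(w)u^0\|_1\le\eta s\|w\|_1\qquad(w\in W).$$
Here $\alpha(w)$ is the sum of the entries of $w$ on the support of $w^0$.

*Proof.* **Polynomials.** Adding variables fixed by unit clauses, we may assume that the variables are indexed by $\{0,1\}^k$ with $k\ge1$, and that each occurs in a clause. Let $K$ be the number of clauses plus $2^k-1$. Let $p$ be the least power of 2 with $p\ge16K^2k/\eta^2$, and let $\mathbb F$ be the field with $p$ elements.

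Put $\Omega=(\mathbb F^2)^k$, and write its points as $\omega=(\omega_1,\dots,\omega_k)$ with $\omega_j=(\omega_{j,0},\omega_{j,1})$. For $a\in\mathbb F^{\{0,1\}^k}$ put
$$f_a(\omega)=\sum_{\beta\in\{0,1\}^k}a_\beta\,\omega_{1,\beta_1}\cdots\omega_{k,\beta_k}.$$
For a binary word $\beta$ of length $j\le k$, let $d_\beta=(e_{\beta_1},\dots,e_{\beta_j},0,\dots,0)\in\Omega$, where $e_0,e_1$ is the standard basis of $\mathbb F^2$. For a polynomial $g$ of degree at most $k$, let $g^\beta(\omega)$ be the coefficient of $t^j$ in $g(\omega+td_\beta)$. Since $p>k$, this depends only on the values of $g$ on $\omega+\mathbb Fd_\beta$.

By multilinearity, $f_a^\beta(\omega)=f_a(e_{\beta_1},\dots,e_{\beta_j},\omega_{j+1},\dots,\omega_k)$. Hence
$$f_a^\emptyset=f_a,\qquad f_a^\beta=\omega_{j+1,0}f_a^{\beta0}+\omega_{j+1,1}f_a^{\beta1}\ \ (j<k),\qquad f_a^\beta=a_\beta\ \ (j=k). \tag{8}$$

**Construction.** We use $K$ *tests* $\pi$, each consisting of at most three words. Each word $\beta$ of length less than $k$ gives the test $\{\beta,\beta0,\beta1\}$. Each clause gives a test consisting of the indices of its variables. Put $U_\pi=\operatorname{span}\{d_\beta:\beta\in\pi\}$. These subspaces together span $\Omega$.

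A *label* on a coset $P$ of $U_\pi$ is a function $g=f_a|_P$. For a test of the first kind, $a$ is arbitrary. For a clause test, the entries of $a$ occurring in the clause must lie in $\{0,1\}$ and satisfy it. By the Schwartz–Zippel lemma, two distinct labels agree on at most a fraction $k/p$ of $P$.

Let $I$ be the set of triples $(\pi,P,g)$. For $w\in\mathbb R^I$ put
$$w_{\pi,\omega}(g)=\frac{K|\Omega|}{|U_\pi|}\,w(\pi,\omega+U_\pi,g).$$
With $\mathbb E$ denoting the average over $\omega\in\Omega$, we have
$$\sum_\pi\mathbb E\|w_{\pi,\omega}\|_1=K\|w\|_1. \tag{9}$$
For $v,v'\in\mathbb F$ and $\beta\in\pi$ define
$$\mu_\pi(\omega,v)=\sum_{g:\,g(\omega)=v}w_{\pi,\omega}(g),\qquad 
\mu^\beta_\pi(\omega,v,v')=\sum_{g:\,g(\omega)=v,\ g^\beta(\omega)=v'}w_{\pi,\omega}(g).$$
Let $W$ consist of the $w$ for which $\mu_\pi$ is the same for all tests and, for each $\beta$, the function $\mu_\pi^\beta$ is the same for all tests containing $\beta$. Put $\mu=K^{-1}\sum_\pi\mu_\pi$ and
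$$(Bw)(\omega,\chi)=\sum_v\mu(\omega,v)\chi(v).$$
Here $\chi$ runs over the $p$ characters of $(\mathbb F,+)$, which take values $\pm1$. Thus $s=p|\Omega|$, and (a) follows from (9).

The labels on a coset form a union of at most eight affine spaces of dimension at most $(k+1)^3$, and they can be listed by linear algebra. So the construction takes time $p^{O(k^3)}$, which is quasi-polynomial.

**Large values of $\mu$.** Let $w\in W$. For each $\pi,\omega,v$, among the labels with $g(\omega)=v$ choose one, $g_\pi$, maximizing $|w_{\pi,\omega}(g)|$. Let $R_\pi(\omega,v)$ be the sum of $|w_{\pi,\omega}(g)|$ over the remaining ones. If there is no such label, put $R_\pi(\omega,v)=0$. Then
$$R_\pi(\omega,v)^2\le\sum_{g\ne g',\ g(\omega)=g'(\omega)=v}|w_{\pi,\omega}(g)|\,|w_{\pi,\omega}(g')| .$$
Sum over $v$ and average over a coset of $U_\pi$, on which $w_{\pi,\omega}$ does not depend on $\omega$. By the Cauchy–Schwarz inequality, the average of $\|R_\pi(\omega,\cdot)\|_2$ on that coset is at most $\sqrt{k/p}\,\|w_{\pi,\omega}\|_1$. So $R=\sum_\pi R_\pi$ satisfies
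$$\mathbb E\|R(\omega,\cdot)\|_2\le K\sqrt{k/p}\,\|w\|_1. \tag{10}$$

We claim that
$$|\mu(\omega,v)|>R(\omega,v)\ \Longrightarrow\ v=f_a(\omega)\text{ for some satisfying assignment }a. \tag{11}$$
Under the hypothesis of (11), every $g_\pi$ exists. Suppose that $\beta\in\pi\cap\pi'$ and that $v':=g_\pi^\beta(\omega)\ne g_{\pi'}^\beta(\omega)$. The number $\mu_\pi^\beta(\omega,v,v')=\mu_{\pi'}^\beta(\omega,v,v')$ is then within $R_\pi(\omega,v)$ of $\mu(\omega,v)$ and within $R_{\pi'}(\omega,v)$ of $0$. This contradicts the hypothesis.

Hence $Y_\beta=g_\pi^\beta(\omega)$ does not depend on the test $\pi\ni\beta$. By the clause tests, $a=(Y_\beta)_{|\beta|=k}$ is a satisfying assignment. By the other tests, the $Y_\beta$ obey the recursion in (8). Therefore $v=Y_\emptyset=f_a(\omega)$, which proves (11).

If $\Phi$ is unsatisfiable, then $|\mu|\le R$ everywhere. Parseval's identity gives $\|Bw\|_1\le s\,\mathbb E\|\mu(\omega,\cdot)\|_2$, and (b) follows from (10).

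**The unique assignment.** Let $a$ be the only satisfying assignment. Define $w^0$ by letting each $w^0_{\pi,\omega}$ be the unit mass at the restriction of $f_a$. Then $w^0\in W$, $\|w^0\|_1=1$ and $u^0(\omega,\chi)=\chi(f_a(\omega))$.

For $w\in W$ put
$$F(\omega)=\mu(\omega,f_a(\omega)),\qquad F_\pi(\omega)=w_{\pi,\omega}(f_a|_{\omega+U_\pi}),\qquad \epsilon_\pi=\mathbb E|F-F_\pi| .$$
The difference $F-F_\pi$ comes from the other labels that agree with $f_a$ at $\omega$. So $\epsilon_\pi\le(k/p)\,\mathbb E\|w_{\pi,\omega}\|_1$.

Since $F_\pi$ is invariant under $U_\pi$, we have $\mathbb E|F(\omega+u)-F(\omega)|\le2\epsilon_\pi$ for $u\in U_\pi$. Every $u\in\Omega$ is a sum of one vector from each $U_\pi$. Telescoping and then averaging over $u$ gives $\mathbb E|F-\mathbb EF|\le2\sum_\pi\epsilon_\pi$. Also $\alpha(w)=K^{-1}\sum_\pi\mathbb EF_\pi$. Hence, by (9),
$$\mathbb E|F-\alpha(w)|\le3\sum_\pi\epsilon_\pi\le\frac{3Kk}p\|w\|_1 .$$
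By (11), $|\mu(\omega,v)|\le R(\omega,v)$ for $v\ne f_a(\omega)$. Parseval's identity and (10) now give
$$\frac1s\|Bw-\alpha(w)u^0\|_1\le\mathbb E|F-\alpha(w)|+\mathbb E\|R(\omega,\cdot)\|_2\le4K\sqrt{k/p}\,\|w\|_1\le\eta\|w\|_1 .$$
This proves (c). $\square$

We return to Theorem 1.4. Put
$$q=\frac1{2\kappa}+\frac{4\eta}\gamma .$$
As $\eta\to0$, the ratio $(2+q)/q$ tends to $1+4\kappa>C$. Fix a rational $\eta>0$ so small that
$$Cq\le(1-2\eta)(2+q). \tag{12}$$

Apply Lemma 2.1 to $\Phi$, and put $N=\lceil qs/\eta\rceil$. For a vector $v$, let $[v]$ be the concatenation of $N$ copies of $(qs/N)v$. Let $\Sigma w$ be the sum of the entries of $w$. Compute a rational matrix $A$ with
$$\ker A=\big\{h(w):=\big(Bw,\,-Bw,\,[(w,-\Sigma w)]\big):w\in W\big\},$$
and put $y=A\big(\mathbf 1,\mathbf 1,[(0,1)]\big)$.

Suppose that $\Phi$ has exactly one satisfying assignment. We check that $A$ has $\mathrm{NSP}(s,\rho)$. For $w\in W$, write $\alpha=\alpha(w)$ and $V=\|w\|_1+|\Sigma w|$. Since $\|w\|_1\ge|\alpha|+|\Sigma w-\alpha|$, we have $V\ge2|\alpha|$. The entries of the third block of $h(w)$ have modulus at most $\eta V$. So (c) gives
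$$\|h(w)\|_{(s)}\le s(|\alpha|+3\eta V),\qquad\|h(w)\|_1\ge s(2|\alpha|-2\eta V+qV).$$
Consequently
$$\|h(w)\|_{(s)}-\gamma\|h(w)\|_1\le sV\Big(\frac{1-2\gamma}2+4\eta-\gamma q\Big)=0,$$
as required.

The vector
$$x=\big(\mathbf 1+u^0,\ \mathbf 1-u^0,\ [(w^0,0)]\big)$$
satisfies $Ax=y$. Its first two blocks together have exactly $s$ nonzero entries, so $\sigma(x)\le qs$. With probability at least $2/3$, the algorithm returns $\hat x=(\hat x^1,\hat x^2,\hat x^3)$ with $\|x-\hat x\|_1\le Cqs$.

Form $w'\in\mathbb R^I$ by adding the $N$ pieces of $\hat x^3$, deleting the last coordinate and dividing by $qs$. Put $u^1=\hat x^1-\mathbf 1$, $u^2=\mathbf 1-\hat x^2$ and $u^3=Bw'$. By (a),
$$\|u^0-u^1\|_1+\|u^0-u^2\|_1+q\|u^0-u^3\|_1\le\|x-\hat x\|_1\le Cqs .$$
Let $\bar u^j$ be $u^j$ with its entries clipped to $[-1,1]$. By (12), some $j\in\{1,2,3\}$ satisfies
$$\langle Bw^0,\bar u^j\rangle=s-\|u^0-\bar u^j\|_1\ge2\eta s .$$

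Now, for an arbitrary $\Phi$, run the algorithm on $(A,y,s)$, and reject if it gives no output within its time bound. Otherwise accept exactly when
$$\max\{\langle Bw,\bar u^j\rangle:w\in W,\ \|w\|_1\le1\}\ge2\eta s$$
for some $j\in\{1,2,3\}$. This is decided by linear programming. A uniquely satisfiable formula is accepted with probability at least $2/3$. By (b), an unsatisfiable formula is never accepted.

By Valiant and Vazirani [12], there is a randomized polynomial-time map on 3-CNF formulas that preserves unsatisfiability and makes a satisfiable formula uniquely satisfiable with inverse polynomial probability. Composing with this map and repeating, we decide 3-SAT in randomized quasi-polynomial time with one-sided error. $\square$

### Proof of Theorem 1.5

The main step is an intersection property of $\ell_1$ balls. The minimax theorem is used in a similar way for density estimation in [2].

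**Lemma 2.2.** Let $X\subset\mathbb R^n$ and $r:X\to[0,\infty)$ satisfy $\|x-x'\|_{(s)}\le r(x)+r(x')$ for all $x,x'\in X$. Then there is $c\in\mathbb R^n$ such that
$$\|x-c\|_1\le\sigma(x)+3r(x)\qquad\text{for all }x\in X.$$

*Proof.* Closed balls are compact, so we may assume that $X$ is finite and nonempty. Apply the minimax theorem, with $c$ ranging over a cube containing $X$. It then suffices to show that every random vector $x$ with values in $X$ satisfies
$$\mathbb E\|x-c\|_1\le\mathbb E\sigma(x)+3\,\mathbb Er(x), \tag{13}$$
where $c$ is a coordinatewise median of $x$.

Let $x'$ be an independent copy of $x$. Let $S,S'$ be the locations of $x_s,x'_s$, chosen by a fixed rule and of size $s$. Put $h=x-x'$ and $t=(r(x)+r(x'))/s$. The $s$-th largest modulus $t_0$ of an entry of $h$ is at most $t$. Hence
$$\|h_{S\cup S'}\|_1+\sum_i(|h_i|-t)_+\le2st_0+2\sum_i(|h_i|-t_0)_+=2\|h\|_{(s)}\le2st. \tag{14}$$

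Fix $i$, and put $M=\mathbb E|x_i-c_i|$ and $\beta=\min(\mathbb P(i\in S),1/2)$. We first show that
$$(1-\beta)M\le\mathbb E|x_i|1_{\{i\notin S\}}+\tfrac12\mathbb E|h_i|1_{\{i\in S\cup S'\}}. \tag{15}$$
Let $H_u$ be the event $\{x_i>u\}$ if $u>0$, and $\{x_i<u\}$ if $u<0$. Put $p=\mathbb P(H_u)$ and $b=\mathbb P(H_u,\ i\in S)$. Integrating over levels, we have $M=\int\min(p,1-p)\,du$. The right side of (15) is at least
$$\int\big((p-b)+b(1-p)\big)\,du=\int p(1-b)\,du .$$
If $b\le1/2$, then $b\le\beta$. If $b>1/2$, then $p>1/2=\beta$ and $1-b\ge1-p$. In both cases $p(1-b)\ge(1-\beta)\min(p,1-p)$, which proves (15).

Since $c_i$ is a median, there is a random sign $\zeta$ of mean zero with $\zeta(x_i-c_i)=|x_i-c_i|$, using extra randomness when $x_i=c_i$. Take $(x',\zeta')$ to be an independent copy of $(x,\zeta)$. Then
$$(|h_i|-t)_+\ge\big(|x_i-c_i|+|x'_i-c_i|-t\big)1_{\{\zeta\ne\zeta'\}},$$
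and the right side has expectation $M-\mathbb Er(x)/s$. Therefore
$$\beta M\le\tfrac12\mathbb E(|h_i|-t)_++\mathbb P(i\in S)\,\frac{\mathbb Er(x)}s. \tag{16}$$
Add (15) and (16), and sum over $i$. By (14) and $\sum_i\mathbb P(i\in S)=s$,
$$\mathbb E\|x-c\|_1\le\mathbb E\sigma(x)+\mathbb E(st)+\mathbb Er(x).$$
Since $\mathbb E(st)=2\,\mathbb Er(x)$, this is (13). $\square$

Given $y$, let $X=\{x:\|y-Ax\|_2\le\varepsilon\}$. For $x,x'\in X$ and $h=x-x'$ we have $\|h\|_1\le2\|h\|_{(s)}+\sigma(x)+\sigma(x')$. So the null space property gives
$$\|h\|_{(s)}\le\rho\big(\|h\|_{(s)}+\sigma(x)+\sigma(x')\big)+2\tau\varepsilon .$$
Thus Lemma 2.2 applies with $r(x)=(\rho\sigma(x)+\tau\varepsilon)/(1-\rho)$, and we take $\Delta(y)=c$. $\square$

### Proof of Theorem 1.6

Put $q=s/\gamma$, $L=\lceil\gamma^{-1/2}\rceil\ge2$ and $N=\lceil2s/\gamma^2\rceil$. Divide $\{1,\dots,Ls\}$ into $L$ blocks of size $s$. Let $u^j$ equal $1$ on the $j$-th block and $-1$ elsewhere.

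For $x=(u,w)\in\mathbb R^{Ls}\times(\mathbb R^N)^L$ with $w=(w^1,\dots,w^L)$, put $c_j=q^{-1}\sum_iw^j_i$ and
$$Ax=\Big(u-\sum_jc_ju^j,\ \ w^1-\frac{qc_1}N\mathbf 1,\ \dots,\ w^L-\frac{qc_L}N\mathbf 1\Big).$$
The kernel is spanned by the vectors $h^j$ with $u=u^j$, $w^j=(q/N)\mathbf 1$ and all other blocks zero. For $h=\sum_jc_jh^j$ we have $\|h\|_\infty\le\|c\|_1$ and $\|h\|_1\ge q\|c\|_1$. Hence $A$ has $\mathrm{NSP}(s,\rho)$.

Next,
$$\|Ax\|_2^2-\|x\|_2^2=-2\Big\langle u,\sum_jc_ju^j\Big\rangle+\Big\|\sum_jc_ju^j\Big\|_2^2-\frac{q^2}N\|c\|_2^2 .$$
We have $\|c\|_1\le\|w\|_1/q$. A $2s$-sparse unit vector satisfies $\|u\|_1\|w\|_1\le s/2$ and $\|w\|_1^2\le2s$. So
$$\delta_{2s}\le\frac sq+\frac{2Ls^2}{q^2}+\frac{2s}N\le\gamma+(2L+1)\gamma^2=\rho+O(\rho^{3/2}).$$

The vectors $x^0=(\mathbf 1,0)$ and $x^j=x^0+h^j$, $1\le j\le L$, have the same image under $A$. Also $\sigma(x^0)=(L-1)s$ and $\sigma(x^j)\le q$. Consider
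$$\Psi(\hat x)=\Big(1-\frac2L\Big)\|x^0-\hat x\|_1+\frac1L\sum_{j=1}^L\|x^j-\hat x\|_1 .$$
In each coordinate, the vectors with entry zero carry at least half of the total weight. Hence $\Psi(\hat x)\ge\Psi(0)=q+Ls$ for every $\hat x$. The output of a decoder with constant $C$ satisfies $\Psi(\hat x)\le C\big(q+(L-3+2/L)s\big)$. Therefore
$$C\ge\frac{1+L\gamma}{1+(L-3+2/L)\gamma}=1+3\rho-O(\rho^{3/2}).\qquad\square$$

## 3 Discussions

**(1)** The constants compare as follows, with $\kappa=\rho/(1-\rho)$.

| Decoder | Constant | Value at $\rho=0.1$ |
|---|---|---|
| $\ell_1$ minimization | $2+4\kappa$ | 2.44 |
| $\ell_1$ minimization and truncation | $1+6\kappa$ | 1.67 |
| Shrinkage (2), conditionally optimal among efficient decoders | $1+4\kappa$ | 1.44 |
| No time limit (Theorem 1.5) | $1+3\kappa$ | 1.33 |
| Stated in [8] for $s'=s$, unattainable in general | $1+2\kappa$ | 1.22 |

**(2)** The gain in Theorem 1.3 requires changing the decoder, since the first line of the table is sharp for solutions of (1). Take $q=s/(2\kappa)$ and an integer $N\ge q$. Let $\ker A$ be spanned by
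$$h=\big(\mathbf 1_s,\,-\mathbf 1_s,\,\tfrac qN\mathbf 1_N,\,-\tfrac qN\mathbf 1_N\big),$$
where $\mathbf 1_k$ is the all-ones vector of length $k$. Then $A$ has $\mathrm{NSP}(s,\rho)$. If $x$ is the positive part of $h$, then $x-h$ solves (1) with $\varepsilon=0$. Its error is $2s+2q=(2+4\kappa)\sigma(x)$.

**(3)** Assume the hypothesis of [8, Theorem 1.3], namely
$$\bar\delta:=\max(\delta_{s+s'},\delta_{2s'})<\frac1{1+\sqrt{2s/s'}} .$$
The derivation of inequality (38) in [8] applies to every vector $h$ and every set $T_0$ of size $s$, with $\|Ah\|_2$ in place of $2\varepsilon$. It gives $\mathrm{NSP}(s,\rho,\tau)$ with
$$\rho=\sqrt{\frac{2s}{s'}}\,\frac{\bar\delta}{1-\delta_{s+s'}}<1,\qquad\tau=\frac{\sqrt{s(1+\delta_{s+s'})}}{1-\delta_{s+s'}} .$$
So Theorems 1.3 and 1.5 apply for every admissible block size $s'$.

**(4)** Theorem 1.4 is a worst-case statement over all matrices with $\mathrm{NSP}(s,\rho)$, with $s$ part of the input. It leaves room for better efficient decoders on smaller classes, such as matrices with a given bound on $\delta_{2s}$.

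**(5)** By Theorems 1.5 and 1.6, the least $c$ for which the constant $1+c\kappa$ is attainable for all $s$, all $\rho$ and all matrices with $\mathrm{NSP}(s,\rho)$ is exactly $3$. For one fixed $\rho$, the worst-case optimum without a time limit is not determined here. By (2) of this section and Theorems 1.2 and 1.5, it lies between $1+2\kappa$ and $1+3\kappa$.

## References

[1] Babai, L., Fortnow, L. and Lund, C. (1991). Non-deterministic exponential time has two-prover interactive protocols. *Computational Complexity* **1**, 3–40.

[2] Bousquet, O., Kane, D. and Moran, S. (2019). The optimal approximation factor in density estimation. *Proceedings of the 32nd Conference on Learning Theory.*

[3] Candès, E. (2008). The restricted isometry property and its implications for compressed sensing. *Comptes Rendus Mathématique* **346**, 589–592.

[4] Cohen, A., Dahmen, W. and DeVore, R. (2009). Compressed sensing and best $k$-term approximation. *Journal of the American Mathematical Society* **22**, 211–231.

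[5] Donoho, D. L. (1995). De-noising by soft-thresholding. *IEEE Transactions on Information Theory* **41**, 613–627.

[6] Foucart, S. and Rauhut, H. (2013). *A Mathematical Introduction to Compressive Sensing.* Birkhäuser.

[7] Indyk, P. and Ružić, M. (2008). Near-optimal sparse recovery in the $L_1$ norm. *Proceedings of the 49th IEEE Symposium on Foundations of Computer Science.*

[8] Inoue, H. (2011). Implications in compressed sensing and the restricted isometry property. *MI Preprint Series* 2011-5, Kyushu University.

[9] Nelson, J., Nguyễn, H. L. and Woodruff, D. P. (2012). On deterministic sketching and streaming for sparse recovery and norm estimation. arXiv:1206.5725.

[10] Sherali, H. D. and Adams, W. P. (1990). A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems. *SIAM Journal on Discrete Mathematics* **3**, 411–430.

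[11] Tillmann, A. M. and Pfetsch, M. E. (2014). The computational complexity of the restricted isometry property, the nullspace property, and related concepts in compressed sensing. *IEEE Transactions on Information Theory* **60**, 1248–1259.

[12] Valiant, L. G. and Vazirani, V. V. (1986). NP is as easy as detecting unique solutions. *Theoretical Computer Science* **47**, 85–93.

[13] Weed, J. (2017). Approximately certifying the restricted isometry property is hard. arXiv:1704.00468.
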